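# Structural Functional Observability of Sparse Random Networks: Limit Laws, Explosive Transitions and Minimal Sensor Placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many node states of a large random network can be reconstructed from randomly placed sensors, and how many sensors a random target set requires. The networks are directed and locally tree-like, with generic weights, no self-loops, and an arbitrary joint degree distribution of finite mean. One variational problem gives the limiting rank of the observability matrix, the minimal sensor density, and, for all but countably many sensor densities, the fraction of functionally observable nodes. For Erdős–Rényi networks of mean degree $c\le1$, this fraction is continuous in the sensor density. It has infinitely many jumps for every $c\ge4$, and for every $c\in(1,4)$ outside a set that can accumulate only at $1$. As $c\to\infty$, a single jump at density $(1+o(1))e^{-c}$ leads from almost no observable nodes to almost all. In the same limit, even optimally designed sensors cannot reconstruct a fraction $e^{-c/3}$ of the nodes unless there are asymptotically enough of them for full observability. A closed formula for the minimal number of unconstrained sensors of an arbitrary fixed system is also given.

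## I. Introduction

Only a small part of a biological, technological or social network can usually be measured, and often only a small part is of interest. Estimating selected states is therefore an attractive alternative to estimating all of them. The value of this alternative depends on two quantities: how many node states a given sensor budget reveals, and how many sensors are saved by asking for fewer states.

Observers for linear functions of the state go back to Luenberger [2], and the underlying system property, functional observability, was isolated by Fernando et al. [3]. Montanari et al. [4] introduced its structural version for large networks. Under an assumption that reduces the problem to reachability, they found numerically that random target sets need very few sensors. Zhang, Fernando and Darouach [1] then defined *structural functional observability* (SFO) as a generic property and characterized it for arbitrary graphs: each target must be reached by every maximum independent walk family. They also found the minimal number of unconstrained sensors for diagonalizable systems, leaving the non-diagonalizable and structured cases open. Generically diagonalizable structures were treated in [5], with upper bounds for general ones. The criterion of [1] is global, and it does not tell us what happens in a typical large network.

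For full observability, the typical behavior is known. Liu et al. [7] computed the minimal density of driver nodes, and dually of sensors, from the degree distribution. The matching formula behind their result was proved by Bordenave et al. [8]. That computation concerns the rank of the state matrix, whereas SFO involves all its powers. Pósfai and Hövel [9] approximated the dimension of the controllable subspace of random temporal networks. However, a dimension does not determine the number of observable nodes [6]. The observability transitions of [10] concern a different model, in which a sensor reveals its immediate neighbors, and [11] studies when a random structure is diagonalizable. To our knowledge, no limit law has been available for either of the two quantities above.

In this paper we obtain such laws for networks without self-loops and analyze them. There are four contributions.

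First, we give the minimal number of unconstrained sensors for functional observability of any system, and for SFO of any structured system (Theorem 1). This answers the question left open in [1] and serves as a tool for the rest.

Second, for locally tree-like random networks with any joint degree distribution of finite mean, we compute three limits (Theorem 2). They are the rank of the observability matrix, the minimal sensor density for random targets, and, outside countably many sensor densities, the fraction of observable nodes. The formula of [7] is the case in which every node is a target.

Third, we show that functional observability of Erdős–Rényi networks emerges explosively (Theorem 3). The observable fraction is continuous when the mean degree $c$ is at most $1$. For $c>1$ it has infinitely many jumps, except possibly for a set of values in $(1,4)$ that can accumulate only at $1$. For every $c\ge4$, one jump goes from below $15\%$ to above $75\%$ of the network.

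Fourth, we bound what sensor design can achieve in Erdős–Rényi networks (Theorem 4). For every $c$, any $o(n)$ sensors reveal only $o(n)$ of the $n$ nodes. For large $c$, random targets of density $\tau$ need a sensor density $(1+o(1))\min\{\tau,e^{-c}\}$. Thus no design asymptotically beats the better of two trivial ones: measuring every target, or observing the whole network.

Several tools are borrowed. The time-layered graph and the valuation of minors come from structured system theory [12], [13]. The regularized matching recursion and its uniqueness argument come from [8], [14]. Coordinates that vanish on the kernel of a single sparse random matrix are studied in [15]. The mechanism behind the infinitely many jumps is the lattice pinning of fronts, familiar from the Frenkel–Kontorova model [16].

Section II collects preliminaries, and Section III treats a fixed network. The limit laws are proved in Section IV. Sections V and VI address the transitions and the sensor placement problem, respectively. Section VII concludes.

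## II. Preliminaries

This section fixes notation and describes the system and network models.

### A. Notations

Let $[n]=\{1,\dots,n\}$. For $S\subseteq[n]$, the matrix $I_S$ consists of the rows of the identity indexed by $S$. The support of a subspace is the set of coordinates that do not vanish identically on it. In a digraph, $N(H)$ is the set of out-neighbors of nodes in $H$, and a *source* is a node without in-neighbors. Logarithms are natural. "With high probability" means with probability tending to $1$ as $n\to\infty$. Limits in the mean degree are always taken after $n\to\infty$.

### B. Structured system theory

Consider
$$\dot x=Ax,\qquad y=Cx,\qquad z=Fx,\qquad x\in\mathbb R^n .$$
Each row of $C$ is a sensor, and the sensors are *dedicated* if $C=I_S$. Let $O(A,C)$ be the observability matrix and $\mathcal U(C)=\ker O(A,C)$. The triple $(A,C,F)$ is functionally observable if and only if $F$ vanishes on $\mathcal U(C)$, or equivalently $\mathcal U(C)\subseteq\mathcal U(F)$ [1, Cor. 1]. We call node $i$ *observable* if $(A,C,I_{\{i\}})$ is functionally observable.

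A digraph $G$ on $[n]$ defines a structured matrix $\bar A$, whose entry $(i,j)$ is free if $j\to i$ is an edge and zero otherwise. A structured triple is SFO if almost all its realizations are functionally observable. Otherwise almost none are [1, Cor. 3]. Except in Theorem 1.1, $A$ is a *generic* realization. This means that it lies outside a proper algebraic variety, chosen so that all edge weights are nonzero and the finitely many generic statements below hold for all node sets and induced subgraphs.

**Lemma 1** ([17]). *If every node of a structured system has a path to an output, then almost no realization has a nonzero unobservable eigenvalue.*

### C. Random networks

Let $\mu$ be the law of a pair $(d^-,d^+)$ of in- and out-degrees, with $\mathbb Ed^-=\mathbb Ed^+=c\in(0,\infty)$. In the directed branching tree with law $\mu$, the root has degrees distributed as $\mu$. A node reached along an edge has the law $\mu$ biased by $d^-$, and a node reached against an edge has the law $\mu$ biased by $d^+$. All choices are independent.

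**Assumption 1.** The random digraphs $G_n$ on $[n]$ have no self-loops, and their number of edges divided by $n$ tends to $c$ in probability. For every $r$, the empirical distribution of their radius-$r$ neighborhoods tends in probability to that of the branching tree. Distances ignore edge directions.

This covers the directed configuration model, with loops and repeated edges erased, when the degree distribution and its means converge. It also covers the *Erdős–Rényi network*, in which each edge $j\to i$ with $j\ne i$ is present independently with probability $c/n$ [18, Chap. 9]. In that case $d^-$ and $d^+$ are independent Poisson variables. Assumption 1 makes the degrees uniformly integrable, and the convergence persists when nodes receive independent marks.

A *random set of density* $\sigma$ contains each node with probability $\sigma$, independently of the other nodes and of $G_n$.

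**Remark 1.** Replacing $A$ by $A+aI$ changes no unobservable subspace, so a self-dynamics common to all nodes is covered. Independent free self-loops at all nodes give a different model, in which SFO is just reachability [1, Cor. 5].

## III. Hidden nodes and minimal sensor placement in a fixed network

This section expresses both the observable nodes and the minimal sensor number through a single dimension function.

### A. A formula for the unobservable zero modes

For $S_0\subseteq S\subseteq[n]$, define the $A$-invariant subspace
$$\mathcal U_0(S_0,S)=\{\xi\in\ker A^n:\ I_{S_0}\xi=0,\ \ I_SA^t\xi=0\text{ for all }t\ge1\},$$
and let $d(S_0,S)$ be its dimension. In discrete-time language, the sensors in $S\setminus S_0$ miss their first sample. A node is *hidden* for $(S_0,S)$ if it lies in the support of this subspace. Put $V_1=[n]\setminus S_0$ and $V_k=[n]\setminus S$ for $k\ge2$.

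**Lemma 2.** *We have*
$$d(S_0,S)=\max\sum_{k\ge1}\big(|H_k|-|N(H_k)\cup H_{k+1}|\big)=\max\Big(|H_1|-\sum_{k\ge1}|N(H_k)\setminus H_{k+1}|\Big),\tag{1}$$
*where the maxima are over sequences $H_k\subseteq V_k$ that are eventually empty. For a maximizing sequence, $H_1$ contains every hidden node.*

*Proof:* The two expressions agree by telescoping. Given $(H_k)$, consider vectors $\xi_k$ supported in $H_k$ and satisfying $A\xi_k=\xi_{k+1}$. There are $\sum|H_k|$ unknowns and at most $\sum|N(H_k)\cup H_{k+1}|$ nontrivial equations. A solution is determined by $\xi_1$, which lies in $\mathcal U_0(S_0,S)$. This proves "$\ge$", and it proves the last assertion once equality is known.

For the converse, let $b_j=0$ on $S_0$ and $b_j=1$ on $S\setminus S_0$. Over the power series ring $\mathbb R[[\zeta]]$, stack $\zeta I-A$ and the rows $\zeta^{b_j}e_j^\top$, $j\in S$. Send a row $\sum_t f_t\zeta^t$ to the functional $\sum_t f_tA^t$ on $\ker A^n$. Splitting $A$ into its nilpotent and invertible parts shows that this map is onto, and that its kernel is generated by the rows of $\zeta I-A$. The quotient by all the stacked rows is therefore the dual of $\mathcal U_0(S_0,S)$. By the Smith form, $d(S_0,S)$ is the least order in $\zeta$ of an $n\times n$ minor of the stacked matrix.

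Different terms in the expansion of a minor carry different monomials in the weights, so they do not cancel. The least order is thus the least cost of assigning the columns to distinct rows. Column $j$ may use row $i$ at cost $0$ if $j\to i$, row $j$ at cost $1$, or its sensor row at cost $b_j$.

By assignment duality, this cost is the maximum of $\sum_j h_j-\sum_i g_i$ over integers $h_j$ on columns and $g_i\ge0$ on rows, where $h_j-g_i$ is at most the corresponding cost. We may subtract the variable of a sensor row from its $h_j$, set that variable to zero, and then replace negative $h_j$ by zero. Now $H_k=\{j:h_j\ge k\}$ lies in $V_k$, and $g_i\ge k$ on $N(H_k)\cup H_{k+1}$. This proves "$\le$". $\square$

**Example 1.** Take the edges $5\to4\to3\to2\to1$ and $7\to6\to2$, with $S_0=S=\{1\}$. The sets $H_1=\{3,4,6,7\}$ and $H_2=\{3,6\}$ attain the value $2$ in (1). The observable nodes are $1,2,5$, as found in [1, Example 4].

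Let $Z(S)$ be the set of nodes with no path to $S$, where paths of length zero count. Let $Z^*(S)$ consist of the nodes of $Z(S)$ that have a path to a cycle.

**Lemma 3.**

1. *For $i\notin S$, the difference $d(S_0,S\cup\{i\})-d(S_0\cup\{i\},S\cup\{i\})$ equals $1$ if $i$ is hidden for $(S_0,S)$, and $0$ otherwise.*
2. *We have $0\le\dim\mathcal U(I_S)-d(S,S)\le|Z^*(S)|$. A node outside $Z^*(S)$ is unobservable from $I_S$ if and only if it is hidden for $(S,S)$.*

*Proof:* The two spaces in 1) differ by the single condition $\xi_i=0$, which is redundant if $i$ is not hidden. If $\xi\in\mathcal U_0(S_0,S)$ has $\xi_i\ne0$, take the largest $t$ with $(A^t\xi)_i\ne0$. Then $A^t\xi$ lies in the first space and not in the second.

For 2), the vectors supported in $Z(S)$ form an invariant subspace of $\mathcal U(I_S)$. Apply Lemma 1 to the quotient system. It shows that the part of $\mathcal U(I_S)$ belonging to nonzero eigenvalues is supported in $Z(S)$. The dimension of this part is at most the number of nodes of $Z(S)$ on cycles. This proves the inequality, and the equivalence outside $Z(S)$. If $i\in Z(S)\setminus Z^*(S)$, then $e_i\in\mathcal U_0(S,S)$, so $i$ is both hidden and unobservable. $\square$

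### B. The minimal number of sensors

**Theorem 1.**

1. *For arbitrary real $A$ and $F\ne0$, the least number of rows of a real matrix $C$ making $(A,C,F)$ functionally observable is $\max_{\lambda\in\mathbb C}m_\lambda$, where*
$$m_\lambda=\operatorname{rank}O(A,F)-\operatorname{rank}\big(O(A,F)(A-\lambda I)\big).$$
2. *Let $G$ be any digraph, let $T\neq\emptyset$ be a target set, and put $m(T)=d(\emptyset,T)-d(T,T)$. The least number of rows of a structured output matrix achieving SFO for $T$ is $\max\{m(T),1\}$. The least number of dedicated sensors lies between $m(T)$ and $m(T)+\kappa$, where $\kappa$ is the number of strongly connected components containing a cycle.*

*Proof:* Let $A_F$ be the map induced by $A$ on $\mathbb R^n/\mathcal U(F)$. Then $m_\lambda$ is the dimension of the cokernel of $A_F-\lambda I$, and hence also of its kernel. If $\mathcal U(C)\subseteq\mathcal U(F)$, then $A_F$ is a quotient of $A_C$. Cokernel dimensions do not increase under quotients. By the Popov–Belevitch–Hautus (PBH) test for $A_C$, the matrix $C$ has at least $m_\lambda$ rows.

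Conversely, $F$ is injective on every eigenspace of $A_F$. For almost every real $M$ with at least $\max m_\lambda$ rows, so is $MF$. The PBH test gives $\mathcal U(MF)=\mathcal U(F)$, which proves 1).

Now let $F=I_T$. The kernels of $O(A,F)A$ and $O(A,F)$ agree on the invertible part of $A$, so $m_0=m(T)$. Lemma 1, applied with one full output row, gives $m_\lambda\le1$ for $\lambda\ne0$. By 1) and its proof, $\max\{m(T),1\}$ rows are necessary, and that many rows with free entries in the columns $T$ suffice.

Finally, choose $S\subseteq T$ of size $m(T)$ such that $I_S$ is injective on $\ker A_F$. The PBH test at zero gives $\mathcal U_0(S,S)=\mathcal U_0(T,T)$. Add one node from each component containing a cycle, obtaining $S'$. Then $Z^*(S')=\emptyset$, and Lemma 3 yields $\mathcal U(I_{S'})\subseteq\mathcal U_0(T,T)$. $\square$

By the proof of Lemma 2, $m(T)$ is computed by solving two assignment problems.

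## IV. Limit laws for random networks

In this section we find the limit of $d(S_0,S)/n$ under Assumption 1. The observable fraction will be obtained as a derivative of this limit.

### A. The variational problem

For $u,v\in[0,1]$, define
$$\phi(u)=\mathbb E[1-(1-u)^{d^-}],\qquad \psi(v)=\mathbb E[1-(1-v)^{d^+}],$$
$$\Gamma(u,v)=\mathbb E\big[(1-(1-u)^{d^-})(1-(1-v)^{d^+})\big].$$
Let $\sigma\in(0,1]$ and $\alpha\in[1-\sigma,1]$. Throughout, $\beta=1-\sigma$. For $u,v\in[0,1]^K$, put
$$\Lambda_K(u,v)=\alpha\psi(v_1)+\beta\sum_{k=1}^{K-1}\Gamma(u_k,v_{k+1})+\sum_{k=1}^K\big(\sigma\phi(u_k)-cu_kv_k\big),$$
and $\Lambda_K'=\Lambda_K+\beta\phi(u_K)$. Let $R_K=\min_u\max_v\Lambda_K$ and $R'_K=\min_u\max_v\Lambda'_K$. A *critical point* is a point of $[0,1]^{2K}$ at which all partial derivatives vanish.

**Lemma 4.**

1. *The sequence $R_K$ is nondecreasing, with a limit $R(\alpha,\sigma)\le1$, and $R_K\le R_K'\le R_K+1/(\sigma K)$.*
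2. *$R_K$ is the least value of $\Lambda_K$ at a critical point. The same holds for $R'_K$ and $\Lambda'_K$.*

*Proof:* The maximization separates over the $v_k$. Each of these maxima is nonnegative, and for $k\ge2$ it is at most $\beta\phi(u_{k-1})$. Hence $R_K$ is nondecreasing, and $u=0$ gives $R_K\le1$. A minimizer therefore has $\phi(u_k)\le1/(\sigma K)$ for some $k$. Setting all its later entries to zero proves the bound on $R'_K$.

For 2), write either function as $\Psi(u,v)-c\sum u_kv_k$. The function $\Psi$ is continuously differentiable and concave in $v$, and its partial derivatives lie in $[0,c]$. By concavity, every critical value is at least the min–max value.

For the reverse inequality, replace $\Psi$ by
$$\Psi_\varepsilon=(1-2\varepsilon)\Psi+\varepsilon c\sum_k\log\big((1+u_k)(1+v_k)\big).$$
This function is strictly concave in $v$, and its partial derivatives lie in $(0,c)$. The maximizing $v$ is unique, so the maximum has derivative $\partial_{u_k}\Psi_\varepsilon-cv_k$ in $u_k$. If $u_k=0$, then $v_k=1$ and this derivative is negative. If $u_k=1$, then $v_k=0$ and it is positive. A minimizing $u$ is therefore interior. Then $cv_k=\partial_{u_k}\Psi_\varepsilon$ shows that $v$ is interior too, so $(u,v)$ is critical. Let $\varepsilon\to0$ along a convergent subsequence. $\square$

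### B. The limiting dimension

**Proposition 1.** *Let each node independently belong to $S_0$, to $S\setminus S_0$, or to neither, with probabilities $1-\alpha$, $\alpha-\beta$ and $\beta$. Under Assumption 1,*
$$d(S_0,S)/n\longrightarrow\Phi_\sigma(\alpha):=\alpha-R(\alpha,\sigma)\quad\text{in probability}.$$

*Proof:* *Step 1: reduction to a matching problem.* Fix $K$. Form a bipartite graph with left vertices $(i,k)$ for $1\le k\le K+1$, and right vertices $[i,k]$ for $1\le k\le K$. Join $[i,k]$ to $(i,k+1)$, and to $(j,k)$ whenever $j\to i$. All right vertices are *active*, and $(i,k)$ is active if $i\in V_k$. In a second, primed version, all vertices $(i,K+1)$ are inactive. Let $\nu$ be the matching number of the active subgraph.

By König's theorem, the number of active left vertices minus $\nu$ equals
$$\max_{H_k\subseteq V_k}\Big(|H_1|-\sum_{k\le K}|N(H_k)\setminus H_{k+1}|\Big),$$
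with $H_{K+1}=\emptyset$ in the primed version. By (1), the first version bounds $d(S_0,S)$ from above and the primed version bounds it from below.

The number of active left vertices per node tends to $\alpha+\bar\beta$, where $\bar\beta=K\beta$ or $(K-1)\beta$, respectively. By Lemma 4.1, it suffices to prove that $\nu/n$ tends to $\bar\beta+R_K$ or $\bar\beta+R'_K$, respectively. We treat both versions together and write $\Lambda$ for the relevant function.

Group $[i,k]$ and $(i,k+1)$ into a *cell*, and let $(i,1)$ be a cell by itself. If the radius-$r$ neighborhood of $i$ in $G_n$ is a tree, then the cells within distance $r$ of a cell of $i$ belong to distinct nodes. Thus the bipartite graph converges locally to a branching tree of cells, whose degrees and marks are independent from cell to cell. Means per node will be computed on this tree.

*Step 2: binary messages.* Attach messages $I_{a\to b}\in\{0,1\}$ to ordered pairs of adjacent vertices, subject to the rule
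$$I_{a\to b}=1\iff a\text{ is active and }I_{a'\to a}=0\text{ for all neighbors }a'\ne b.\tag{2}$$
Suppose the messages entering a cell are independent of each other and of its degrees and mark. Let them equal $1$ with probability $u_k$ from $(j,k)$ to $[i,k]$, and with probability $v_k$ in the opposite direction. The outgoing messages have the same probabilities exactly when
$$cu_{k+1}=\beta\,\mathbb E\big[d^+(1-v_{k+1})^{d^+-1}(1-(1-u_k)^{d^-})\big],$$
$$cv_k=\mathbb E\big[d^-(1-u_k)^{d^--1}(1-\beta(1-v_{k+1})^{d^+})\big]$$
for $k<K$, together with $cu_1=\alpha\psi'(v_1)$ and $cv_K=\sigma\phi'(u_K)$. In the primed version the last equation is $cv_K=\phi'(u_K)$. These are precisely the equations of a critical point of $\Lambda$.

Give an active vertex the weight $w_a=0$, $\frac12$ or $1$ according as it receives no, one, or several messages equal to $1$. If active vertices $a,b$ are adjacent and $w_a=0$, then $b$ receives $1$ from $a$ and from some other neighbor. Hence $w_a+w_b\ge1$ on all active edges. Moreover,
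$$\sum_a w_a=\#\{\text{active vertices receiving a }1\}-\#\{\text{edges with both messages }1\}.\tag{3}$$

Let $X$ and $Y$ indicate that $[i,k]$ and $(i,k+1)$, respectively, receive a $1$ from outside their cell. The two vertices and their connecting edge contribute $1+XY$ to (3) if $(i,k+1)$ is active, and $X$ otherwise. The cells $(i,1)$ contribute $\alpha\psi(v_1)$ per node, and the edges between cells contribute $-c\sum u_kv_k$. At a critical point, the mean of (3) per node is therefore $\bar\beta+\Lambda(u,v)$.

*Step 3: upper bound on $\nu$.* Fix a critical point. Draw independent incoming messages at the boundary of a ball of cells, and propagate them by (2). By Step 2, the resulting laws are consistent as the ball grows, so they define messages on the infinite tree.

Let $w_a^r$ be the conditional mean of $w_a$ given the radius-$r$ ball around the cell of $a$, including its boundary degrees. This is a function of that ball alone. On the tree seen from a typical active edge $ab$, martingale convergence shows that $w_a^r+w_b^r$ tends to the conditional mean of $w_a+w_b$ given the whole tree. That mean is at least $1$, so $\mathbb E(1-w_a^r-w_b^r)_+\to0$.

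In the finite graph, use the weights $w_a^r$, with weight $1$ wherever the ball is not a tree. For each active edge $ab$, add $(1-w_a^r-w_b^r)_+$ to one endpoint. The result is a fractional vertex cover, so its total weight is at least $\nu$. Letting $n\to\infty$ and then $r\to\infty$ gives $\nu/n\le\bar\beta+\Lambda(u,v)+o(1)$ in probability.

*Step 4: lower bound on $\nu$.* For $\lambda>1$, Brouwer's theorem gives numbers $\rho_{a\to b}\in[0,1]$ on the finite graph that vanish for inactive $a$ and otherwise satisfy
$$\rho_{a\to b}=\Big(1+\lambda\sum_{a'\ne b}\rho_{a'\to a}\Big)^{-1}.\tag{4}$$
On the active subgraph put $Z_a=1+\lambda\sum_b\rho_{b\to a}$, $Z_{ab}=1+\lambda\rho_{a\to b}\rho_{b\to a}$ and $m_{ab}=1-1/Z_{ab}$. Then $Z_{ab}=\rho_{a\to b}Z_a$, which gives
$$\sum_bm_{ab}=1-1/Z_a,\qquad \lambda=m_{ab}Z_aZ_b/Z_{ab}.\tag{5}$$
Thus $m$ is a fractional matching of a bipartite graph, and $\nu\ge\sum m_{ab}$. Take logarithms in the second identity, multiply by $m_{ab}$, and sum over edges. Since $t\log t$ is bounded on $[0,1]$, we obtain, with high probability,
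$$\nu\log\lambda\ge\sum_a\log Z_a-\sum_{ab}\log Z_{ab}-O(n),\tag{6}$$
with a constant independent of $\lambda$.

We next show that $\rho$ is asymptotically local. Iterating the decreasing recursion (4) from the bounds $0$ and $1$ gives local lower and upper bounds on every solution. On the tree, these converge to limits $\rho^-\le\rho^+$, which (4) exchanges. As in (5), every active $a$ satisfies
$$\frac{\lambda\sum_b\rho^\pm_{b\to a}}{1+\lambda\sum_b\rho^\pm_{b\to a}}=\sum_b\frac{\lambda\rho^\pm_{b\to a}\rho^\mp_{a\to b}}{1+\lambda\rho^\pm_{b\to a}\rho^\mp_{a\to b}}.$$
Summed over $a$, the right side counts each edge in both directions, so its mean per node is the same for both signs. The left side is strictly increasing in each message. Hence $\rho^-=\rho^+$ almost surely. The sums in (6), divided by $n$, therefore converge to their means on the tree. There each message is a function of the subtree behind it, so the messages entering a cell are independent.

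Finally, put $t_{a\to b}=\log(1+\lambda\rho_{a\to b})/\log\lambda$. Let $\lambda\to\infty$ along a sequence for which the finitely many message laws converge. The limiting messages lie in $[0,1]$, vanish for inactive $a$, and otherwise satisfy
$$t_{a\to b}=1-\max_{a'\ne b}t_{a'\to a},$$
where an empty maximum is $0$. Also $\log Z_a/\log\lambda$ becomes $\max_bt_{b\to a}$, and $\log Z_{ab}/\log\lambda$ becomes $(t_{a\to b}+t_{b\to a}-1)_+$. All errors are $O(\log(2+\deg a)/\log\lambda)$. They vanish in mean, by integrability of the degrees for vertex terms and by boundedness for edge terms.

For $\vartheta\in(0,1)$, replace each left-to-right message by $\mathbf 1\{t>\vartheta\}$ and each right-to-left message by $\mathbf 1\{t\ge1-\vartheta\}$. These binary messages satisfy (2), so their probabilities form a critical point $(u^\vartheta,v^\vartheta)$. Integrating (3) over $\vartheta$ recovers the two limiting expressions above. Hence (6) gives
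$$\nu/n\ge\bar\beta+\int_0^1\Lambda(u^\vartheta,v^\vartheta)\,d\vartheta-o(1)$$
in probability. Together with Step 3 and Lemma 4.2, this proves the proposition. $\square$

### C. Observable fraction and minimal sensor density

**Theorem 2** (Limit laws). *Suppose Assumption 1 holds. Place dedicated sensors on a random set $S$ of density $\sigma\in(0,1)$, and let $T$ be a random target set of density $\tau\in(0,1]$. The following limits hold in probability.*

1. *$\operatorname{rank}O(A,I_S)/n\to\sigma+R(1-\sigma,\sigma)$.*
2. *The function*
$$\omega(\sigma)=\sigma+(1-\sigma)\,\partial_\alpha^+R(1-\sigma,\sigma),$$
*where $\partial^+_\alpha$ is the right derivative, is well defined and nondecreasing. At each of its continuity points, the fraction of observable nodes tends to $\omega(\sigma)$.*
3. *The least number of sensors achieving SFO for $T$, dedicated or not, divided by $n$, tends to*
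$$s(\tau)=\tau+R(1-\tau,\tau)-R(1,\tau).$$
*For $\tau<1$, we have $\tau(1-\omega(\tau))\le s(\tau)\le\tau$.*

*Proof:* Suppose a node has a path to a cycle and its radius-$r$ neighborhood is a tree. Then it has paths to at least $r$ distinct nodes, all of which avoid $S$ with probability at most $\beta^r$. Hence $|Z^*(S)|=o(n)$ in probability. Similarly, a strongly connected component containing a cycle either has more than $r$ nodes or contains a node whose radius-$r$ neighborhood is not a tree. Hence $\kappa=o(n)$. Statement 1) and the limit in 3) now follow from Lemma 3, Theorem 1 and Proposition 1.

For 2), Lemma 3.2 allows us to consider the fraction $\eta_n$ of nodes hidden for $(S,S)$. Differentiate the product measure in Proposition 1 and apply Lemma 3.1:
$$\frac{\partial}{\partial\alpha}\,\mathbb E\,d(S_0,S)=\sum_i\mathbb P\big(i\text{ is hidden for }(S_0\setminus\{i\},S\setminus\{i\})\big).$$
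The right side is nondecreasing in $\alpha$, so $\Phi_\sigma$ is convex. At $\alpha=\beta$, the right side equals $n\,\mathbb E\eta_n/\beta$. Consequently,
$$\limsup\mathbb E\eta_n\le\beta\,\partial^+\Phi_\sigma(\beta)=1-\omega(\sigma).\tag{7}$$

For a lower bound, let $\sigma<\sigma'<1$. Enlarge $S$ to $S'$ by adding each other node with probability $\varepsilon=(\sigma'-\sigma)/\beta$. Since $\mathcal U_0(S,S')\subseteq\mathcal U_0(S,S)$, the difference $d(S,S')-d(S',S')$ is at most the number of added nodes that are hidden for $(S,S)$. That number is $\varepsilon\eta_nn+o(n)$ in probability. By Proposition 1 and convexity,
$$\varepsilon\eta_n+o(1)\ge\Phi_{\sigma'}(1-\sigma)-\Phi_{\sigma'}(1-\sigma')\ge(\sigma'-\sigma)\frac{1-\omega(\sigma')}{1-\sigma'} .$$
Thus $\eta_n\ge1-\omega(\sigma')-o(1)$ in probability. With (7), this shows that $\omega$ is nondecreasing, and that $\eta_n\to1-\omega(\sigma)$ at continuity points.

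Finally, $s(\tau)=\Phi_\tau(1)-\Phi_\tau(1-\tau)\ge\tau(1-\omega(\tau))$ by convexity. Measuring every target gives $s(\tau)\le\tau$. $\square$

## V. Explosive observability transitions

From now on, $G_n$ is the Erdős–Rényi network. Then $\phi(u)=\psi(u)=1-e^{-cu}$ and $\Gamma(u,v)=\phi(u)\phi(v)$. This section reduces the variational problem to a scalar optimal control problem and studies the discontinuities of $\omega$.

### A. Optimal sequences

Let $D(u\|q)=u\log(u/q)-u+q\ge0$, with $D(0\|q)=q$ and $D(u\|0)=\infty$ for $u>0$. For $u\in[0,1]^{\mathbb N}$, define
$$J(u)=\sum_{k\ge1}\big(D(u_k\|q_k)+\sigma\phi(u_k)\big),\qquad q_1=\alpha,\quad q_{k+1}=\beta\phi(u_k).$$
We have $q\phi(v)-cuv\le D(u\|q)$, with equality if $u=qe^{-cv}$. The latter holds in every term at a critical point of $\Lambda_K$. By Lemma 4, $R_K$ is therefore the minimum of the first $K$ terms of $J$. Compactness and lower semicontinuity give
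$$R(\alpha,\sigma)=\min_uJ(u).\tag{8}$$
We use (8) to define $R$ for all $\alpha\in[0,1]$. Sequences of finite cost are summable, and for them
$$J(u)=\alpha+\sum_{k\ge1}\big(u_k\log(u_k/q_k)-u_k+\phi(u_k)\big).\tag{9}$$
For $\sigma\in(0,1)$, a minimizer with $\alpha=\beta$ is called an *optimal sequence*.

**Lemma 5.**

1. *An optimal sequence is strictly decreasing and satisfies $0<u_k\le q_k$. There is a nondecreasing sequence $v_k\in[0,1]$ with*
$$u_k=q_ke^{-cv_k},\qquad v_k=e^{-cu_k}\big(1-\beta e^{-cv_{k+1}}\big).\tag{10}$$
*In particular, $u_1$ determines the whole sequence.*
2. *If $\sigma_j\to\sigma\in(0,1)$, every coordinatewise limit of optimal sequences for $\sigma_j$ is optimal for $\sigma$. Moreover, $1-\omega(\sigma)$ is the largest first entry of an optimal sequence.*
3. *At a continuity point of $\omega$, the optimal sequence is unique.*
4. *As $\sigma\to0$, the first entry of every optimal sequence tends to $1$.*

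*Proof:* We write $R(q)$ for $R(q,\sigma)$.

1) Given a sequence $u$ and an initial value $q'_1\le q_1$, define recursively $u'_k=\min\{u_k,q'_k\}$ and $q'_{k+1}=\beta\phi(u'_k)$. No term of $J$ increases, and the $k$th term decreases strictly if $u'_k<u_k$. Hence $R$ is nondecreasing, and minimizers satisfy $u_k\le q_k$. If some entry of an optimal sequence vanished, raising the first such entry to $\varepsilon$ would change the cost by $\varepsilon\log\varepsilon+O(\varepsilon)<0$. Thus all entries are interior, and differentiation gives (10).

Tails of a minimizer are minimizers, and every term of its cost is positive. Therefore $R(q_k)>R(q_{k+1})$, so $q_k$ and $u_k$ decrease strictly.

The increasing concave function $g(v)=1-\beta e^{-cv}$ has a unique fixed point $v^*$ in $[0,1]$, and $g(v)<v$ for $v>v^*$. Suppose $v_{k+1}<v_k$. By (10), $g(v_{k+2})<g(v_{k+1})$, so $v$ decreases strictly from then on. Its limit is $v^*$, because $u_k\to0$. But then $v_k\le g(v_{k+1})<v_{k+1}$, a contradiction.

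2) The cost $J$ is jointly lower semicontinuous in $(u,\alpha,\sigma)$. Its minimum is the infimum over finitely supported sequences, and so is upper semicontinuous for $\alpha>0$ and $0<\sigma<1$. Limits of minimizers are therefore minimizers, also when $\alpha$ varies.

By (9), $\alpha-J(u)$ depends on $\alpha$ only through $u_1\log\alpha$. If $u$ is optimal and $u^\alpha$ is a minimizer for $\alpha>\beta$, then
$$u_1\log(\alpha/\beta)\le\Phi_\sigma(\alpha)-\Phi_\sigma(\beta)\le u^\alpha_1\log(\alpha/\beta).$$
Letting $\alpha\downarrow\beta$ identifies $\beta\,\partial^+\Phi_\sigma(\beta)=1-\omega(\sigma)$ as the largest $u_1$.

3) Let $u$ and $u'$ be optimal for $\sigma<\sigma'$, and put $\beta'=1-\sigma'$. The only terms of (9) that couple two entries are $-u_{k+1}\log\phi(u_k)$, and they are submodular. For the coordinatewise maximum and minimum, we obtain
$$J_\sigma(u\vee u')+J_{\sigma'}(u\wedge u')\le J_\sigma(u)+J_{\sigma'}(u')-\log(\beta/\beta')\sum_k(u'_k-u_k)_+ .$$
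Optimality forces $u'\le u$. Hence $1-\omega(\sigma')\le u_1\le1-\omega(\sigma)$ for all $\sigma'>\sigma$. At a continuity point this determines $u_1$, and thus $u$.

4) Choosing the first entry equal to $\beta$ shows that $R(\beta)\le\sigma+R(\beta\phi(\beta))$. Let $u$ be optimal and put $q=\max\{u_1,\beta\phi(\beta)\}\le\beta$. Using $u$ with initial value $q$ gives
$$R(\beta\phi(\beta))\le R(q)\le R(\beta)-D(u_1\|\beta)+D(u_1\|q).$$
Therefore
$$\sigma\ge\int_q^\beta(1-u_1/t)\,dt\ge D(q\|\beta).$$
So $q\to1$ as $\sigma\to0$. Since $\beta\phi(\beta)\le1-e^{-c}$, this forces $u_1\to1$. $\square$

### B. Pinning of fronts

For $c>1$, let $\theta\in(0,1)$ be the positive solution of $\phi(\theta)=\theta$. When $\sigma$ is small, an optimal sequence stays near $\theta$ for many steps and then falls towards $0$. We show that the position of this fall usually cannot move continuously with $\sigma$.

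A *front* is a sequence $(u_k,v_k)_{k\in\mathbb Z}$ in $[0,1]^2$, with $u$ nonincreasing and $v$ nondecreasing, such that
$$u_{k+1}=e^{-cv_{k+1}}\phi(u_k),\qquad v_k=e^{-cu_k}\phi(v_{k+1}).\tag{11}$$
Let $\mathcal E$ be the set of $c>1$ such that every $a\in(0,\theta)$ equals $u_0$ for some front.

We use the analytic stable manifold theorem with parameters [19]. For a hyperbolic saddle of an analytic family of planar local diffeomorphisms, the local stable and unstable manifolds are analytic curves that depend analytically on the parameter. They consist of the points whose forward, respectively backward, orbits stay in a small box around the saddle. The size of the box can be chosen locally uniformly in the parameter.

**Proposition 2.** *The set $\mathcal E$ is contained in $(1,4)$ and has no accumulation point in $(1,\infty)$.*

*Proof:* By (11) and monotonicity, every front satisfies
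$$u_0\ge\exp(-ce^{-cu_0})\,\phi(u_0).$$
For $c\ge4$ and $u_0=0.6<\theta$, the right side exceeds $0.63$. Hence $\mathcal E\subseteq(1,4)$. By compactness of $[0,1]^2$, the set $\mathcal E$ is closed in $(1,\infty)$.

We will show that every accumulation point of $\mathcal E$ in $(1,\infty)$ is an interior point of $\mathcal E$. The accumulation points then form an open and closed proper subset of $(1,\infty)$, which must be empty.

*Step 1: the ends of a front.* Fronts are orbits of the injective analytic map
$$\mathcal M_c(u,v)=\Big((1-ve^{cu})\phi(u),\ -\tfrac1c\log(1-ve^{cu})\Big),\qquad ve^{cu}<1,$$
whose Jacobian determinant is $1$. At a fixed point, the trace of the Jacobian is
$$\chi+\chi^{-1}-c\phi(u)\phi(v),\qquad \chi=ce^{-c(u+v)}.$$
The fixed points in $[0,1]^2$ with a zero coordinate are $(0,0)$, $P=(\theta,0)$ and $Q=(0,\theta)$. At any other fixed point, (11) gives $\chi=cu/(e^{cu}-1)=cv/(e^{cv}-1)$, so $u=v$. The trace there equals
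$$2+\frac{(1-\chi)^2-(cu)^2}{\chi}<2,$$
because $1>\chi\ge e^{-cu}>1-cu$.

A nonconstant front cannot tend to such a point in either time direction. Indeed, by monotonicity, its $\ell^1$ distance $\delta_k>0$ from the point is a fixed linear function of the displacement. The Cayley–Hamilton identity then gives
$$\delta_{k+1}+\delta_{k-1}=(\text{trace}+o(1))\,\delta_k<2\delta_k$$
near that end. A positive concave sequence on a half-line cannot tend to zero.

Now consider a nonconstant front with $0<u_0<\theta$. Its backward limit must be $P$. Its forward limit cannot be $(0,0)$, since then $v\equiv0$ and $u_1=\phi(u_0)>u_0$. So it runs from $P$ to $Q$, and all its entries are positive by (11). Both coordinates are strictly monotone: by (11), equality of two consecutive entries in one coordinate forces equality in the other, and hence a fixed point.

*Step 2: the saddles.* At $P$ and $Q$ the eigenvalues are $c(1-\theta)\in(0,1)$ and its reciprocal. The unstable eigenvector at $P$ and the stable eigenvector at $Q$ both have nonzero coordinates of opposite signs. The corresponding local manifolds are thus graphs of decreasing functions $v=g^P_c(u)$ and $v=g^Q_c(u)$, analytic in $(c,u)$. On their halves $u<\theta$ and $u>0$, respectively, orbits have $u$ decreasing and $v$ increasing.

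Take a front with $u_0=a$ slightly below $\theta$. For $k\le0$, it satisfies $a\le u_k\le\theta$ and $cv_k\le\log(\theta/a)$. It is therefore nonconstant, and $v_0=g_c^P(a)$. This holds locally uniformly in $c$.

*Step 3: analytic continuation.* Let $c_0>1$ be an accumulation point of $\mathcal E$, so that $c_0\in\mathcal E$. Choose a compact interval $I$ slightly below $\theta(c_0)$ whose interior contains two consecutive $u$-values of a front. Let $\gamma_c$ be the graph of $g_c^P$ over $I$. For $c$ near $c_0$, this arc meets its image under $\mathcal M_c$.

For $c=c_0$, all orbits through the arc are fronts. They converge monotonically to $Q$, and uniformly so by Dini's theorem. Choose $L$ such that after $L$ steps they lie well inside the box around $Q$. For $c$ near $c_0$, the first $L$ steps from $\gamma_c$ remain defined and strictly monotone, and they end in the box with $u_L>0$. The function
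$$(c,a)\longmapsto v_L-g_c^Q(u_L),\qquad (u_L,v_L)=\mathcal M_c^L\big(a,g_c^P(a)\big),$$
is analytic. By Steps 1 and 2, it vanishes for all $a\in I$ whenever $c\in\mathcal E$ is near $c_0$. Since these values accumulate at $c_0$, it vanishes for all $c$ near $c_0$.

For every such $c$, each orbit through $\gamma_c$ is then a front from $P$ to $Q$. The union of the forward and backward images of $\gamma_c$ is connected, so its $u$-coordinates cover $(0,\theta)$. Hence $c\in\mathcal E$, as required. $\square$

### C. The phase diagram

**Theorem 3** (Explosive transitions). *For the Erdős–Rényi network with mean degree $c>0$, the observable fraction satisfies $\omega(\sigma)\to0$ as $\sigma\to0$. Furthermore:*

1. *If $c\le1$, then $\omega$ is continuous on $(0,1)$.*
2. *If $c>1$ and $c\notin\mathcal E$, in particular if $c\ge4$, then $\omega$ has jumps at infinitely many densities tending to $0$.*
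3. *If $c\ge4$, there is $\sigma_c\in(0,1)$ such that $\omega<0.15$ on $(0,\sigma_c)$ and $\omega>0.75$ on $(\sigma_c,1)$. As $c\to\infty$,*
$$\sigma_c=(1+o(1))e^{-c},\qquad\omega(\sigma_c-)\to0,\qquad\omega(\sigma_c+)\to1.$$

*Proof:* The first assertion follows from parts 2) and 4) of Lemma 5.

1) For $k\ge2$, the $k$th summand in (9) is $f(u_{k-1},u_k)$, where
$$f(w,u)=u\log\frac{u}{\beta\phi(w)}-u+\phi(u).$$
On the convex set $\{0<w\le1,\ 0<u\le\phi(w)\}$, and for $c\le1$, we have $f_{uu}=1/u-c^2e^{-cu}>0$ and
$$\det\nabla^2f=\frac{c^2e^{-cw}}{\phi(w)^2}\big(\phi(w)-c^2ue^{-cu}\big)>0 .$$
The first summand is also strictly convex in $u_1$. The optimal sequence is therefore unique for every $\sigma$, and Lemma 5.2 gives continuity.

2) Suppose $\omega$ is continuous on some interval $(0,\sigma_0)$. By Lemma 5, the optimal sequence is unique there and each entry $u_k(\sigma)$ is continuous. By Lemma 5.4 and (10), as $\sigma\to0$ every $v_k$ tends to $0$. Hence $u_k$ tends to the $(k-1)$th iterate of $\phi$ at $1$, which exceeds $\theta$. On the other hand, $J\le1$ and monotonicity give
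$$k\sigma\,\phi(u_k(\sigma))\le1 .$$

Fix $a\in(0,\theta)$. For all large $k$, the intermediate value theorem gives $\sigma_k<\sigma_0$ with $u_k(\sigma_k)=a$. The last inequality shows that $\sigma_k\to0$. Shift index $k$ to $0$ and pass to a coordinatewise convergent subsequence. Equations (10) become (11), and the limit is a front with $u_0=a$. Thus $c\in\mathcal E$.

For $c\notin\mathcal E$, the monotone function $\omega$ therefore has a jump in every interval $(0,\sigma_0)$.

3) Let $u$ be optimal with $u_1=1-\omega(\sigma)$. Deleting its first entry cannot lower the cost. By (9), after dropping the nonnegative term $-u_2\log\phi(u_1)$, this gives
$$u_1\log(u_1/\beta)+1-u_1\le e^{-cu_1}.\tag{12}$$
Inserting a new first entry equal to $1$ cannot lower the cost either, which gives
$$\log(1/\beta)\ge e^{-c}+u_1\log(1-e^{-c}).\tag{13}$$
By (10), $\log(u_1/\beta)=-cv_1\ge-ce^{-cu_1}$. Hence (12) implies
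$$u_1\ge h(cu_1),\qquad h(w)=1-(1+w)e^{-w}.\tag{14}$$

The derivative of $h(w)/w$ has the sign of $1+w+w^2-e^w$, so this ratio first increases and then decreases. Since $h(1)>0.25$ and $h(3.4)>0.85$, we have $h(4u)>u$ on $[0.25,0.85]$. As $h$ is increasing, (14) excludes this interval for all $c\ge4$. Thus $\omega$ omits $[0.15,0.75]$. It is nondecreasing, tends to $0$ at $0$, and is at least $\sigma$. This yields $\sigma_c$.

Let $c\to\infty$. For $\sigma<\sigma_c$ we have $u_1>0.85$, so (14) gives $1-u_1\le(1+c)e^{-0.85c}$. Since $u\log u+1-u\ge0$, (12) gives
$$\log(1/\beta)\le e^{-cu_1}/u_1=(1+o(1))e^{-c}.$$
For $\sigma>\sigma_c$ we have $u_1<0.25$, so (14) forces $u_1=o(1)$. Then (13) gives $\log(1/\beta)\ge(1-o(1))e^{-c}$. These estimates are uniform in $\sigma$ and prove the three limits. $\square$

**Remark 2.** The rank of the observability matrix gives no warning of this transition. Let $k$ be the first index with $u_k\le c^{-1/2}$. Then $q_k\ge\beta(1-e^{-\sqrt c})$, so $D(u_k\|q_k)\ge\beta-o(1)$ as $c\to\infty$. By Theorem 2.1, the limiting rank fraction tends to $1$, uniformly in $\sigma$. Below $\sigma_c$, the unobservable subspace thus has small dimension but is supported on almost every node.

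## VI. Minimal sensor placement in random networks

Theorem 3 concerns randomly placed sensors. We now show that the same barriers hold for designed ones. In parts 1) and 3) below, $A$ is generic and $C$ is any real matrix. In particular, $C$ may be dense and may depend on the weights.

**Theorem 4.** *Consider the Erdős–Rényi network with mean degree $c$.*

1. *For every $c>0$, we have $s(\tau)/\tau\to1$ as $\tau\to0$. For every $\varepsilon>0$ there is $\delta>0$ such that, with high probability, no $C$ with at most $\delta n$ rows makes more than $\varepsilon n$ nodes observable.*
2. *As $c\to\infty$, uniformly in $\tau\in(0,1]$,*
$$s(\tau)=(1+o(1))\min\{\tau,e^{-c}\}.$$
3. *Let $c\ge22$. With high probability, every $C$ that makes at least $e^{-c/3}n$ nodes observable has at least $(1-5/c)e^{-c}n$ rows.*

*Proof:* 1) The first claim follows from Theorem 2.3 and $\omega(0+)=0$. For the second, choose $\tau$ with $\omega(\tau)<\varepsilon/3$, and put $\delta=\tau\varepsilon/3$. Suppose that a matrix $C$ violating the claim exists with probability bounded away from zero along a subsequence. For each such graph, choose one and let $W$ be its set of observable nodes. Draw an independent target set $T$ of density $\tau$. The rows of $C$ and $I_{T\setminus W}$ together make $T$ observable, so Theorem 1 gives
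$$m(T)\le\delta n+|T\setminus W|\le\tau(1-2\varepsilon/3)n+o(n).$$
This contradicts $m(T)/n\to s(\tau)\ge\tau(1-\varepsilon/3)$.

2) By Theorems 2.3 and 3.3, $s(\tau)=(1-o(1))\tau$ uniformly for $\tau<\sigma_c$. The function $s$ is nondecreasing, because more targets cannot require fewer sensors. It remains to prove $s(1)\le(1+o(1))e^{-c}$.

By (8), $s(1)=\max_u\big(e^{-cu}-D(u\|1)\big)$. At a maximizer, $v=e^{-cu}$ satisfies $u=e^{-cv}$, and the value is $u+v+cuv-1$, as in [7]. By symmetry we may assume $u\ge v$. The value is positive and $cuv=u\log(1/u)\le1/e$, so $u>0.3$. Hence $v\le e^{-0.3c}$ and $u\ge1-ce^{-0.3c}$. Thus $s(1)\le e^{-cu}=(1+o(1))e^{-c}$.

3) Let $W$ be the set of observable nodes, and let $H=[n]\setminus W$ be the support of $\mathcal U(C)$. We first establish two deterministic properties:

- (a) No node outside $H$ has exactly one in-neighbor in $H$.
- (b) $|N(H)|\le|H|$.

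If $i\notin H$ had a unique in-neighbor $j\in H$, any $\xi\in\mathcal U(C)$ with $\xi_j\neq0$ would have $(A\xi)_i\ne0$. This contradicts invariance and proves (a).

For (b), note that $\mathcal U(C)\subseteq\mathcal U(I_W)$, so $H$ is also the support of $\mathcal U(I_W)$. Delete $Z=Z(W)$ from the graph. By Lemma 1, the hidden nodes for $(W,W)$ in the remaining graph are exactly $H\setminus Z$. By Lemma 2, a maximizing sequence there has $H_1=H\setminus Z$. The shifted sequence $(H_2,H_3,\dots)$ is also admissible, so the first summand in (1) is nonnegative. Thus $|N(H_1)\setminus Z|\le|H_1|$. Since $N(Z)\subseteq Z$, (b) follows.

Now write $|H|=an$. Property (b) provides $(1-a)n$ nodes that receive no edge from $H$. The expected number of such pairs of sets is at most
$$\exp\big(n[2\,\mathrm{Ent}(a)-ca(1-a)+o(1)]\big),$$
where $\mathrm{Ent}$ is the binary entropy. If $\min\{a,1-a\}\ge e^{-c/3}$, then $\mathrm{Ent}(a)\le a(1-a)(c/3+3)$, and the exponent is negative for $c\ge22$. With high probability, $|W|\ge e^{-c/3}n$ therefore implies $a\le e^{-c/3}$.

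Next, count the sets of size $an$, with $a\le e^{-c/3}$, that satisfy (a) and contain at least $4e^{-c}n/c$ sources. There are at most $(2e/a)^{an}$ choices for the set and its sources. The in-edges of different nodes are independent, so the expected count is at most
$$\exp\Big(n\big[a\log(2e/a)-ca\,e^{-ca}(1-a)-4e^{-c}+o(1)\big]\Big).$$
For $c\ge22$, we have $ce^{-ca}(1-a)\ge c-c(c+1)e^{-c/3}\ge c-\log\frac32$. The first two terms in the bracket are then at most
$$a\log(3e^{1-c}/a)\le3e^{-c}.$$
The expectation is exponentially small, also after summing over the possible sizes.

The network has $(e^{-c}+o(1))n$ sources with high probability. Hence at least $(1-5/c)e^{-c}n$ sources lie in $W$. Let $F$ select them. Then $FA=0$ and $(A,C,F)$ is functionally observable. By Theorem 1.1 with $\lambda=0$, the matrix $C$ has at least as many rows as $F$. $\square$

**Remark 3.** For fixed $\varepsilon>0$ and large $c$, a random sensor set of density $(1+\varepsilon)e^{-c}$ reveals almost every node, while no design with $(1-\varepsilon)e^{-c}n$ sensors reveals a fraction $e^{-c/3}$. Random placement is thus asymptotically optimal for observing any fixed fraction in $(0,1)$ of the nodes.

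**Remark 4.** These conclusions do not conflict with the savings reported in [4]. If disjoint cycles cover the graph, as they do when every node has a free self-loop, then $A$ is generically invertible and no node is hidden. The barriers found here come from the unobservable zero modes counted by (1).

## VII. Conclusions

For locally tree-like random networks with generic weights and no self-loops, one variational problem determines the observability rank, the minimal sensor density for random targets, and the observable fraction at its continuity points. In Erdős–Rényi networks, the observable fraction is continuous up to mean degree $1$ and has infinitely many jumps beyond it, apart from a possible discrete set of mean degrees in $(1,4)$. For large mean degree, observing any fixed positive fraction of the nodes needs asymptotically as many sensors as observing all of them. We have not shown that the exceptional set $\mathcal E$ is empty. This question, the behavior exactly at a jump, and networks in which only some nodes have free self-loops remain open.
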